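# Convex Generalized Fractional Programming With a Fixed Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We minimize the largest of $m$ ratios by solving smooth auxiliary problems whose smoothing parameter $\varepsilon$ is fixed by the user. Birbil, Frenk and Zhang bound the error of this approach by a quantity that does not fall below $\varepsilon\ln m/g_*$ for entropy smoothing, where $g_*$ is the smallest value of a denominator. We show that this floor can be removed when the feasible region is compact and the parametric problems are convex. For every $\varepsilon$, our method certifies an accuracy $\eta$ after $O\big(\log(\Delta_0/\eta)+\sqrt{\varepsilon\ln m/(g_*\eta)}\big)$ auxiliary problems, where $\Delta_0$ is the initial uncertainty. It does not need to know $g_*$. We then prove a lower bound for all deterministic methods that access the data through such auxiliary problems, however they choose the smoothing functions. It shows that the square-root term is optimal up to a constant when the number of auxiliary problems is at most $m^{1-a}/20$, for fixed $a\in(0,1)$. Without convexity, none of these methods can remove the floor.

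**Keywords.** Generalized fractional programming, approximation approach, smoothing, error analysis, lower complexity bounds

## 1 Introduction

A user who replaces a nonsmooth problem by a smooth one has to decide how much smoothing to apply. Heavy smoothing gives well-conditioned problems and a biased answer. Light smoothing gives an accurate answer and ill-conditioned problems. We ask how accurate the answer can be made when the user fixes the conditioning but allows several smooth problems to be solved.

We study this question for generalized fractional programming (GFP), the minimization of the largest of finitely many ratios. The usual methods descend from Dinkelbach [1967] and solve a sequence of parametric problems. Linear and superlinear rates are known for primal, dual and interval variants [Crouzeix et al., 1985, Bernard and Ferland, 1989, Barros et al., 1996, Gugat, 1996]. For a single ratio, the minimax rates were recently determined by Wang et al. [2027]. With several ratios, these methods solve nonsmooth min-max problems. Proximal variants permit inexact solutions, with a tolerance that tends to zero [Roubi, 2002, Strodiot et al., 2008].

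Birbil et al. [2004] instead replace the max function by a smooth function with a parameter $\varepsilon$ chosen by the user. Their main estimate, recalled in Lemma 2.2, bounds the error by $(\delta+\varepsilon\ln m)/g_*$ after $O(1/\delta)$ iterations when the entropy function is used. An accuracy $\eta$ therefore requires $\varepsilon\le g_*\eta/\ln m$. They also observe that computing $g_*$ is NP-hard in general.

Two lines of work outside GFP are close to ours. The first concerns the best single smoothing of the max function. Epasto et al. [2020] and Samakhoana and Grimmer [2025] show that at a given curvature the factor $\ln m$ can be improved by at most a constant. Their bounds do not cover methods that change the smoothing after each solution.

The second line concerns such changes. The exponential multiplier method [Tseng and Bertsekas, 1993] reweights the entropy function and has a rate of order $1/k$. Its acceleration by Yan and He [2020] assumes a triangle scaling property, and Aguirre and Ostrovskii [2026] rule out acceleration for the related class of entropy-smooth problems. The contracting proximal method of Doikov and Nesterov [2020], which follows Güler [1992], reaches the rate $1/k^2$ in convex minimization by shrinking the argument at every step.

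Our results are as follows.

- For convex problems and every fixed $\varepsilon$, the error after $k$ auxiliary problems is $O(\varepsilon\ln m/(g_*k^2))$ plus a geometrically decreasing term (Theorem 3.1). The error is certified without knowledge of $g_*$. Each auxiliary problem uses the entropy function with one extra term. Under a Slater condition, the result also covers the variant in which the constraints are moved into the max function.
- Every deterministic method that solves $k$ auxiliary problems with curvatures $\kappa_1,\dots,\kappa_k$ satisfying $\sum_j\sqrt{\kappa_j}\le S$ has, on some linear instance, an error of at least $\ln\big(m/(8k+12)\big)/(64g_*S^2)$ (Theorem 4.1). The smoothing functions may be chosen adaptively. For $k\le m^{1-a}/20$ with $a\in(0,1)$ fixed, this matches the leading term of the upper bound.
- Without convexity, the best error that such methods can guarantee at curvature $1/\varepsilon$ equals the error of the best single smoothing, however many auxiliary problems are solved (Theorem 4.2).

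The acceleration mechanism behind the first result is that of Doikov and Nesterov, applied on the dual side. Our contribution there is to realize it with uniform approximations of the max function and to derive a certified method for ratios. To our knowledge, the lower bounds, and hence the optimal order of the error, are new. Throughout we count auxiliary problems, not the arithmetic needed to solve them.

## 2 Generalized Fractional Programming and Smooth Auxiliary Problems

Let $I=\{1,\dots,m\}$ with $m\ge2$, and let $J$ be a finite index set disjoint from $I$. We consider

$$\lambda^*:=\min_{x\in X}p(x),\qquad p(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},\qquad X:=\{x\in X_0: h_i(x)\le0,\ i\in J\}.\tag{P}$$

The auxiliary problems will be solved over $X_0\subseteq\mathbb R^n$. Thus $J=\emptyset$ is the *constrained case* of Birbil et al. [2004], and $X_0=\mathbb R^n$ is their *unconstrained case*.

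**Assumption 2.1** *The set $X_0$ is closed, all functions are continuous on $X_0$, the set $X$ is compact, and every $g_i$ is positive on $X$. A point $x_0\in X$ and a number $l_0\le\lambda^*$ are given.*

We write $x^*$ for an optimal solution and put

$$u_0:=p(x_0),\qquad \Delta_0:=u_0-l_0,\qquad g_*:=\min_{x\in X}\min_{i\in I}g_i(x),\qquad g^*:=\max_{x\in X}\max_{i\in I}g_i(x).$$

We may suppose that $\Delta_0>0$.

**Assumption 2.2** *The set $X_0$ is convex. The functions $h_i$, $i\in J$, and $f_i-\lambda g_i$, $i\in I$, $\lambda\in[l_0,u_0]$, are convex on $X_0$. If $J\ne\emptyset$, then $\alpha:=-\max_{i\in J}h_i(x_0)>0$.*

The condition on $f_i-\lambda g_i$ holds if $f_i$ is convex, $g_i$ is concave and $l_0\ge0$. It also holds if $f_i$ is convex and $g_i$ is affine.

Let $s:=m+|J|$. Let $H_\lambda(x)\in\mathbb R^s$ have the components $f_i(x)-\lambda g_i(x)$, $i\in I$, and $h_i(x)$, $i\in J$. Define

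$$\psi(\lambda,x):=\max_i H_{\lambda,i}(x),\qquad \psi(\lambda):=\inf_{x\in X_0}\psi(\lambda,x).$$

Under both assumptions the sublevel sets of $\psi(\lambda,\cdot)$ in $X_0$ are compact. For $J\neq\emptyset$ this follows because the convex function $\max_{i\in J}h_i$ has the nonempty bounded sublevel set $X$.

Our analysis depends on the slope constant

$$c:=\inf\left\{\frac{\psi(\lambda)}{\lambda^*-\lambda}:\ \lambda\in[l_0,u_0],\ \lambda\ne\lambda^*\right\}.\tag{2.1}$$

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. If $J=\emptyset$, then $c\ge g_*$. If $J\ne\emptyset$, then $c\ge g_*\alpha/(\alpha+B)$, where $B:=\Delta_0\max_{i\in I}g_i(x_0)$.*

**Proof.** Put $d:=|\lambda-\lambda^*|$. If $\lambda<\lambda^*$, then $\max_{i\in I}H_{\lambda,i}(x)\ge dg_*$ for every $x\in X$. If $\lambda>\lambda^*$, then $\max_{i\in I}H_{\lambda,i}(x^*)\le-dg_*$. This settles the case $J=\emptyset$.

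Now let $J\neq\emptyset$ and $\lambda<\lambda^*$. For $x\in X_0$ the number $\rho:=\psi(\lambda,x)$ is positive, since otherwise $x\in X$ and $p(x)\le\lambda$. With $t:=\rho/(\rho+\alpha)$, the point $x':=(1-t)x+tx_0$ belongs to $X$. Hence

$$dg_*\le\max_{i\in I}H_{\lambda,i}(x')\le(1-t)\rho+tB=t(\alpha+B)\le\rho(\alpha+B)/\alpha.$$

If $\lambda>\lambda^*$, take $t:=dg_*/(\alpha+B)\le1$ and $x':=(1-t)x^*+tx_0$. Then $h_i(x')\le-t\alpha$ for $i\in J$. For $i\in I$,

$$H_{\lambda,i}(x')\le-(1-t)dg_*+t(u_0-\lambda)g_i(x_0)\le-dg_*+tB=-t\alpha.$$

Thus $\psi(\lambda)\le-t\alpha$, as required. □

We next describe the functions that may replace the maximum. Let $Y$ be the unit simplex in $\mathbb R^s$ and $e$ the vector of ones.

**Definition 2.1** *For $\kappa>0$, a function $\Pi:\mathbb R^s\to\mathbb R$ is $\kappa$-admissible if it is convex and differentiable, its gradient takes values in $Y$, and*

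$$\Pi(v+\xi)\le\Pi(v)+\nabla\Pi(v)^\top\xi+\frac\kappa2\|\xi\|_\infty^2\qquad\text{for all }v,\xi.\tag{2.2}$$

*It is a $\beta$-approximation if $0\le\Pi(v)-\max_iv_i\le\beta$ for all $v$.*

An admissible function is nondecreasing and satisfies $\Pi(v+te)=\Pi(v)+t$. The condition on the gradient is automatic for a convex differentiable $\beta$-approximation [Samakhoana and Grimmer, 2025, Lemma 2.2]. The entropy function $\varepsilon\ln\sum_ie^{v_i/\varepsilon}$ is a $1/\varepsilon$-admissible $(\varepsilon\ln s)$-approximation [Nesterov, 2005].

The auxiliary problem associated with $\Pi$ is

$$\min_{x\in X_0}\Pi(H_\lambda(x)).\tag{$P_\lambda^\Pi$}$$

The curvature $\kappa$ measures its conditioning. If the components of $H_\lambda$ have gradients that are bounded by $M$ and Lipschitz with constant $M'$, then the objective has a gradient that is Lipschitz with constant $M'+\kappa M^2$.

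The method of Birbil et al. solves $(P_\lambda^\Pi)$ with one fixed $\Pi$. It sets $\lambda$ equal to $p$ at the solution and stops once the optimal value of $(P_\lambda^\Pi)$ is at least $-\delta$. The following is the estimate that we improve. It does not require convexity.

**Lemma 2.2** [Birbil et al., 2004, Lemma 4.1] *Let $J=\emptyset$ and let $\Pi$ be a $\beta$-approximation. The method stops after a number of iterations of order at most $(u_0-\lambda^*)g^*/\delta$, with an error of at most $(\delta+\beta)/g_*$.*

The term $\beta/g_*$ reflects the behavior of the method, even on linear problems.

**Example 2.1** *Let $X$ be a large interval around $0$, and let $f_1(x)=x$, $f_i(x)=-x$ for $i\ge2$, and $g_i\equiv1$. Then $p(x)=|x|$. With the entropy function, the solution of $(P_\lambda^\Pi)$ is $\frac\varepsilon2\ln(m-1)$ for every $\lambda$.*

## 3 The Approximation Approach With a Fixed Parameter

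In this section Assumptions 2.1 and 2.2 hold, and $\varepsilon>0$ is arbitrary. We first bracket $\psi(\lambda)$ at a single level $\lambda$ and then use the brackets to locate $\lambda^*$.

### 3.1 A Single Level

Put

$$L(z):=\ln\Big(\frac1s\sum_{i}e^{z_i}\Big),\qquad a_j:=\frac j{4\varepsilon},\qquad A_j:=\sum_{q=1}^ja_q=\frac{j(j+1)}{8\varepsilon},\qquad \omega_j:=s\,j^2(j+1)^2 .$$

Given $y_{j-1}\in Y$ and $z_{j-1}\in\mathbb R^s$, define

$$Q_j(v):=\frac{A_{j-1}\,y_{j-1}^\top v+L(z_{j-1}+a_jv)-L(z_{j-1})}{A_j},\tag{3.1}$$

$$\Pi_j(v):=2\varepsilon\ln\Big(\sum_ie^{v_i/(2\varepsilon)}+\omega_j\,e^{Q_j(v)/(2\varepsilon)}\Big).\tag{3.2}$$

The function $Q_j$ records the earlier solutions. It corresponds to a step of the contracting proximal method [Doikov and Nesterov, 2020] on the dual simplex. It does not approximate the maximum, but $\Pi_j$ does.

**Lemma 3.1** *The function $\Pi_j$ is infinitely differentiable and $1/\varepsilon$-admissible. It is a $\beta$-approximation with $\beta=2\varepsilon\ln(s+\omega_j)$. Moreover,*

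$$\Pi_j(v)-\Pi_j(0)\ge Q_j(v)-\frac{2\varepsilon s}{\omega_j}\qquad\text{for all }v.\tag{3.3}$$

**Proof.** The gradient of $L$ lies in $Y$. The number $\xi^\top\nabla^2L(z)\xi$ is the variance of the components of $\xi$ under the weights $\nabla L(z)$, so it lies in $[0,\|\xi\|_\infty^2]$. Since $a_j^2/A_j\le1/(2\varepsilon)$, the function $Q_j$ is $1/(2\varepsilon)$-admissible. Also $Q_j(0)=0$, and hence $Q_j(v)\le\max_iv_i$. This gives the approximation property.

Let $\mu_1,\dots,\mu_s,\mu_0$ be the terms inside the logarithm in (3.2), divided by their sum. Then

$$\nabla\Pi_j=(\mu_1,\dots,\mu_s)^\top+\mu_0\nabla Q_j\in Y,\qquad \xi^\top\nabla^2\Pi_j\,\xi=\frac{V}{2\varepsilon}+\mu_0\,\xi^\top\nabla^2Q_j\,\xi .$$

Here $V$ is the variance of $\xi_1,\dots,\xi_s,\nabla Q_j^\top\xi$ under the weights $\mu$. Both terms of the second derivative lie in $[0,\|\xi\|_\infty^2/(2\varepsilon)]$, which proves admissibility.

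Finally, $\Pi_j(v)\ge Q_j(v)+2\varepsilon\ln\omega_j$ and $\Pi_j(0)=2\varepsilon\ln(s+\omega_j)$. Relation (3.3) follows from $\ln(1+t)\le t$. □

**Algorithm 3.1** Bracketing at Level $\lambda$

1. Set $z_0:=0$, $y_0:=e/s$ and $j:=1$.
2. Compute a solution $x_j$ of $(P_\lambda^{\Pi_j})$.
3. Set $y_j:=\nabla\Pi_j(H_\lambda(x_j))$ and $z_j:=z_{j-1}+a_jH_\lambda(x_j)$.
4. Report $d_j:=y_j^\top H_\lambda(x_j)$ and $\bar x_j:=A_j^{-1}\sum_{q=1}^ja_qx_q$. Set $j:=j+1$ and go to Step 2.

Step 2 is well defined, because $\Pi_j(H_\lambda(x))\ge\psi(\lambda,x)$ and the latter function has compact sublevel sets. From now on we write

$$E:=\varepsilon(4\ln s+1).$$

**Lemma 3.2** *For $\lambda\in[l_0,u_0]$ and every $j\ge1$,*

$$d_j\le\psi(\lambda)\le\psi(\lambda,\bar x_j)\le d_j+\frac{2E}{j(j+1)}.$$

**Proof.** Write $H=H_\lambda$. For $x\in X_0$ and $t\in(0,1]$, the optimality of $x_j$, the convexity of the components of $H$ and the monotonicity of $\Pi_j$ give

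$$\Pi_j(H(x_j))\le\Pi_j\big(H(x_j)+t(H(x)-H(x_j))\big).$$

Differentiating at $t=0$ yields

$$d_j\le y_j^\top H(x)\qquad\text{for all }x\in X_0.\tag{3.4}$$

Since $y_j\in Y$, this proves the first inequality. The second is clear.

By the convexity of $\Pi_j$ and (3.3),

$$d_j\ge\Pi_j(H(x_j))-\Pi_j(0)\ge Q_j(H(x_j))-\frac{2\varepsilon s}{\omega_j}.$$

Multiply by $A_j$ and apply (3.4) for the index $j-1$ at $x=x_j$. For $j=1$ the corresponding term vanishes, since $A_0=0$. We obtain

$$A_jd_j\ge A_{j-1}d_{j-1}+L(z_j)-L(z_{j-1})-\frac1{4j(j+1)}.\tag{3.5}$$

Summation and $L(0)=0$ give $L(z_j)\le A_jd_j+\frac14$. By convexity,

$$\psi(\lambda,\bar x_j)\le\frac{\max_iz_{j,i}}{A_j}\le\frac{L(z_j)+\ln s}{A_j}\le d_j+\frac{\ln s+\frac14}{A_j},$$

which is the last inequality. □

### 3.2 Updating the Level

The brackets reveal the sign of $\psi(\lambda)$ quickly unless $\lambda$ is close to $\lambda^*$. We therefore work at two levels at once, since they cannot both be close to $\lambda^*$. Maintaining an interval for $\lambda^*$ is standard [Bernard and Ferland, 1989], and so is root finding from upper and lower bounds [Aravkin et al., 2019].

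**Algorithm 3.2** Fixed Parameter Method

1. Set $\hat x:=x_0$, $l:=l_0$ and $u:=u_0$.
2. Set $\Delta:=u-l$. If $\Delta\le\eta$, return $(\hat x,l,u)$.
3. Start Algorithm 3.1 at the levels $l+\Delta/3$ and $l+2\Delta/3$. Advance the two runs alternately until one of them, at level $\lambda$ say, reports $\psi(\lambda,\bar x_j)\le0$ or $d_j\ge0$.
4. If $\psi(\lambda,\bar x_j)\le0$, set $\hat x:=\bar x_j$ and $u:=p(\bar x_j)$. Otherwise set $l:=\lambda$. Go to Step 2.

The method uses none of the constants $c$, $g_*$, $g^*$ and $\alpha$.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon>0$ and $0<\eta<\Delta_0$. Algorithm 3.2 returns $\hat x\in X$ and $l$ with*

$$l\le\lambda^*\le p(\hat x)\le l+\eta .$$

*It solves at most*

$$2\left\lceil\log_{3/2}\frac{\Delta_0}\eta\right\rceil+38\sqrt{\frac{\varepsilon(4\ln s+1)}{c\,\eta}}\tag{3.6}$$

*auxiliary problems, each with a $1/\varepsilon$-admissible approximation of the maximum. If it is run with $\eta=0$, then after $k$ auxiliary problems*

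$$p(\hat x)-\lambda^*\le u-l\le\max\left\{\frac{76^2\,\varepsilon(4\ln s+1)}{c\,k^2},\ \frac32\Delta_0e^{-k/10}\right\}.\tag{3.7}$$

*In the constrained case $s=m$ and $c\ge g_*$.*

**Proof.** If $\psi(\lambda,\bar x_j)\le0$, then $\bar x_j\in X$ and $p(\bar x_j)\le\lambda$. If $d_j\ge0$, then $\psi(\lambda)\ge0$ by Lemma 3.2, so $\lambda\le\lambda^*$ because $c>0$. Hence $l\le\lambda^*\le u=p(\hat x)$ throughout, and each execution of Step 4 multiplies $\Delta$ by at most $2/3$.

In Step 3, one of the two levels satisfies $|\lambda-\lambda^*|\ge\Delta/6$. Let $j:=\lceil\sqrt{12E/(c\Delta)}\,\rceil$, so that $2E/(j(j+1))\le c\Delta/6$. We apply (2.1) and Lemma 3.2 at this level.

- If $\lambda>\lambda^*$, then $\psi(\lambda,\bar x_j)\le\psi(\lambda)+c\Delta/6\le0$.
- If $\lambda<\lambda^*$, then $d_j\ge\psi(\lambda)-c\Delta/6\ge0$.

Step 3 therefore solves at most $2+2\sqrt{12E/(c\Delta)}$ auxiliary problems.

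Step 3 is executed at most $\lceil\log_{3/2}(\Delta_0/\eta)\rceil$ times. Read backwards, the corresponding values of $\Delta$ exceed $\eta,\ \frac32\eta,\ (\frac32)^2\eta,\dots$. Summing the geometric series and using $2\sqrt{12}/(1-\sqrt{2/3})<38$ gives (3.6).

The iterates do not depend on $\eta$. For

$$\eta=\max\{76^2E/(ck^2),\ \Delta_0(2/3)^{\lfloor k/4\rfloor}\},$$

either $\eta\ge\Delta_0$ or both terms of (3.6) are at most $k/2$. This proves (3.7). The last statement is Lemma 2.1. □

### 3.3 Additional Remarks

To guarantee an accuracy $\eta$ with the entropy function, Lemma 2.2 needs $\varepsilon\ln m\le g_*\eta$ and $\delta\le g_*\eta$. Its iteration bound is then at least of order $(u_0-\lambda^*)g^*/(g_*\eta)$. For the same $\varepsilon$, bound (3.6) is logarithmic and does not involve $g^*$. For larger $\varepsilon$, Lemma 2.2 cannot guarantee the accuracy $\eta$ at all, whereas (3.6) grows only like $\sqrt\varepsilon$. The error bound of Birbil et al. for the unconstrained case (their Lemma 3.5) also has a floor, which Theorem 3.1 removes when $X$ is compact.

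The auxiliary problems need not be solved exactly. Suppose that

$$y_j^\top H_\lambda(x_j)\le\inf_{x\in X_0}y_j^\top H_\lambda(x)+\delta_j,\qquad \delta_j:=\frac{2\varepsilon}{j^2(j+1)^2},$$

and report $d_j:=y_j^\top H_\lambda(x_j)-\delta_j$. Then (3.4) remains true, and the last term of (3.5) is doubled. Lemma 3.2 and Theorem 3.1 thus hold with $4\ln s+2$ in place of $4\ln s+1$.

Only the second derivatives of $\Pi_j$ are bounded uniformly in $j$. Higher derivatives may grow.

## 4 Limits to Performance Improvement

We now take $J=\emptyset$ and ask whether a different choice of smoothing functions could do better.

**Definition 4.1** *A smoothing method is a deterministic procedure that is given $X$, $m$, $x_0$, $l_0$ and $g_*$. In call $j$ it chooses a level $\lambda_j$, a number $\kappa_j>0$ and a $\kappa_j$-admissible function $\Pi_j$, and it receives a solution of $(P_{\lambda_j}^{\Pi_j})$. It may evaluate the functions $f_i$ and $g_i$ at any point of $X$ in the convex hull of $x_0$ and the solutions received, and it has no other access to them. After finitely many calls it outputs a point $\hat x\in X$.*

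All choices may depend on earlier replies, and a guarantee must hold whichever solution is returned. The functions $\Pi_j$ need not approximate the maximum. The class contains the method of Lemma 2.2 with any admissible function, Algorithm 3.2, and the exponential multiplier method. It also contains methods that minimize weighted sums of the functions $f_i-\lambda g_i$.

In the instances below, every denominator equals a constant $\gamma>0$, and $f(x)=\sum_qx^{(q)}v_q$, where $x^{(q)}$ are the coordinates of $x$ and $v_q\in\mathbb R^m$. Since $\Pi(f(x)-\lambda\gamma e)=\Pi(f(x))-\lambda\gamma$, the level has no influence on the replies.

### 4.1 The Convex Case

We construct the vectors $v_q$ while the method runs, as in the resisting oracles of Nemirovski and Yudin [1983]. Each new vector must do two things. It must have little effect on the current auxiliary problem. It must also have a large inner product with one probability vector $\pi$ that serves all calls, and this vector will certify that the replies are poor.

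We obtain both properties from a walk that moves orthogonally to a short list of vectors. The use of extreme points for such walks goes back to Beck and Fiala [1981]. Their combination with multiplicative weights is borrowed from discrepancy minimization [Levy et al., 2017].

**Theorem 4.1** *Let $k\ge1$, $m>8k+12$ and $S,\gamma>0$. Put $\Lambda:=\ln\big(m/(8k+12)\big)$ and let $\Delta_0\ge\Lambda/(16\gamma S^2)$. Consider a smoothing method that makes at most $k$ calls, with $\sum_j\sqrt{\kappa_j}\le S$. Then there is an instance with initial uncertainty $\Delta_0$, with $X$ the unit simplex in $\mathbb R^{k+3}$, with linear $f_i$ and with $g_i\equiv\gamma$, on which*

$$p(\hat x)-\lambda^*\ge\frac{\Lambda}{64\,\gamma S^2}.$$

*In particular, if $\kappa_j\le1/\varepsilon$ for all $j$, one may take $S^2=k^2/\varepsilon$, and the error is at least $\varepsilon\Lambda/(64\gamma k^2)$.*

**Proof.** Put $K:=2k+3$ and $r:=\Lambda/(16S^2)$, and fix an integer $N\ge\Lambda$. Number the vertices of $X$ by $0,\dots,k+2$. Let $x_0$ be vertex $0$, and set $v_0:=re$ and $l_0:=r/\gamma-\Delta_0\le0$. We maintain a probability vector $\pi$, initially $e/m$, and offsets $o_j$, with $o_1:=0$. The symbol $\circ$ denotes the componentwise product.

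*Step 1: the reply to call $j$.* Suppose that $v_q=o_qe+G_q$ and $y_q\in Y$ have been defined for $1\le q<j$. Put

$$\Lambda_j:=\frac{\Lambda\sqrt{\kappa_j}}S,\qquad\theta_j:=\sqrt{\frac{\Lambda_j}N}\le1,\qquad t_j:=\frac{2r}{N\theta_j},\qquad o_{j+1}:=o_j+\frac{r\sqrt{\kappa_j}}{2S}.$$

The budget on the curvatures gives $\sum_j\Lambda_j\le\Lambda$ and $0\le o_j\le r/2$.

Let $\hat w$ minimize $\Pi_j$ over the convex hull of $v_0,\dots,v_{j-1}$ and $o_je$, and let $\hat y:=\nabla\Pi_j(\hat w)$. Starting from $G:=0$, repeat the following update $N$ times. Choose an extreme point $\sigma$ of the polytope of vectors in $[-1,1]^m$ that are orthogonal to

$$y_1,\dots,y_{j-1},\quad\hat y,\quad\nabla\Pi_j(\hat w+2G),\quad\pi,\quad\pi\circ\pi,\quad\pi\circ G_1,\dots,\pi\circ G_{j-1},\quad\pi\circ G.\tag{4.1}$$

Then replace $G$ by $G+t_j\sigma$ and $\pi$ by $\pi\circ(e+\theta_j\sigma)$. The polytope contains $0$, so $\sigma$ exists. The list (4.1) has $2j+3\le K$ members, so all but at most $K$ components of $\sigma$ equal $\pm1$.

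Call the final vector $G_j$ and put $v_j:=o_je+G_j$. Let $w_j$ minimize $\Pi_j$ over the convex hull of $v_0,\dots,v_j$, and put $y_j:=\nabla\Pi_j(w_j)$. The reply is a convex combination of the vertices $0,\dots,j$ that represents $w_j$. Every function value that the method may request is then determined by vectors already constructed.

*Step 2: the vector $\pi$.* Since $\theta_j\le1$ and $\pi^\top\sigma=0$, the vector $\pi$ remains a probability vector. Since $\sigma$ is orthogonal to $\pi\circ\pi$, one update multiplies $\|\pi\|_2^2$ by at most $1+\theta_j^2$. At all times, therefore,

$$\|\pi\|_2^2\le\frac1m\exp\Big(\sum_jN\theta_j^2\Big)\le\frac{e^\Lambda}m=\frac1{4K}.$$

By the Cauchy–Schwarz inequality, any $K$ components of $\pi$ have a sum of at most $1/2$. Hence $\sum_i\pi_i\sigma_i^2\ge1/2$ in every update.

By (4.1), an update leaves $\pi^\top G_q$ unchanged for $q<j$. It increases $\pi^\top G$ by exactly $t_j\theta_j\sum_i\pi_i\sigma_i^2$. Thus $\pi^\top G_j\ge Nt_j\theta_j/2=r$ at the end of call $j$, and this inequality persists afterwards. The final vector $\pi$ therefore satisfies

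$$\pi^\top v_q\ge r\qquad\text{for every constructed }v_q,\text{ including }v_0.\tag{4.2}$$

*Step 3: the number $d_j:=y_j^\top w_j$ is at most $o_{j+1}$.* Each $\sigma$ is orthogonal to $\nabla\Pi_j(\hat w+2G)$. By (2.2), an update increases $\Pi_j(\hat w+2G)$ by at most $2\kappa_jt_j^2$. Consequently,

$$\Pi_j(\hat w+2G_j)-\Pi_j(\hat w)\le2N\kappa_jt_j^2=\frac{8r^2\kappa_j}{\Lambda_j}=o_{j+1}-o_j.\tag{4.3}$$

The optimality of $\hat w$ gives $\hat y^\top v_q\ge\hat y^\top\hat w$ for $q<j$, and also $o_j\ge\hat y^\top\hat w$. Since $\hat y^\top G_j=0$, we have $\hat y^\top v_j=o_j\ge\hat y^\top\hat w$ as well. By convexity,

$$\Pi_j(w_j)\ge\Pi_j(\hat w).\tag{4.4}$$

We may suppose that $d_j>o_j$, for otherwise there is nothing to prove. The optimality of $w_j$ gives $y_j^\top v_q\ge d_j$ for $q\le j$. It follows that $y_j^\top\hat w\ge o_j$ and $y_j^\top G_j\ge d_j-o_j$. Therefore

$$\Pi_j(\hat w+2G_j)\ge\Pi_j(w_j)+y_j^\top(\hat w+2G_j-w_j)\ge\Pi_j(w_j)+d_j-o_j.$$

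Together with (4.3) and (4.4), this shows that $d_j\le o_{j+1}$.

*Step 4: completing the instance.* The output $\hat x$ puts a weight of at most $1/2$ on one of the vertices $k+1$ and $k+2$. Assign $v^*:=(r/2)e$ to this vertex, and assign $v_0$ to all vertices that are still unassigned.

Every reply solves its auxiliary problem on the completed instance. Indeed, by (4.1) and Step 3,

$$y_j^\top v_q=o_q\ge o_{j+1}\ge d_j$$

for each constructed $v_q$ with $q>j$. Also $y_j^\top v^*=r/2\ge d_j$. Hence $y_j^\top(v-w_j)\ge0$ for all $v\in f(X)$, and $w_j$ minimizes the convex function $\Pi_j$ over $f(X)$.

By (4.2), $\gamma p(x)\ge\pi^\top f(x)\ge r/2$ on $X$, with equality at the vertex carrying $v^*$. Thus $\lambda^*=r/(2\gamma)\ge l_0$. For the output,

$$\gamma p(\hat x)\ge\pi^\top f(\hat x)\ge\frac12r+\frac12\cdot\frac r2=\frac{3r}4.$$

The error is at least $r/(4\gamma)$, which is the stated bound. □

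Combining Theorems 3.1 and 4.1 gives the order of the best possible error.

**Corollary 4.1** *Let $a\in(0,1)$, and suppose that*

$$20k\le m^{1-a}\qquad\text{and}\qquad1\le\frac{\Delta_0\gamma k^2}{\varepsilon\ln m}\le e^{k/10}.$$

*Consider the instances with $m$ ratios, $J=\emptyset$, $g_*\ge\gamma$ and initial uncertainty $\Delta_0$ that satisfy Assumptions 2.1 and 2.2. Let $\mathcal E$ be the infimum of the worst-case error on these instances over all smoothing methods with at most $k$ calls and $\kappa_j\le1/\varepsilon$. Then, for an absolute constant $C$,*

$$\frac a{64}\cdot\frac{\varepsilon\ln m}{\gamma k^2}\le\mathcal E\le C\,\frac{\varepsilon\ln m}{\gamma k^2}.$$

**Proof.** Since $8k+12\le20k$, we have $a\ln m\le\Lambda\le\ln m$. Theorem 4.1 with $S^2=k^2/\varepsilon$ gives the lower bound, and (3.7) gives the upper bound. □

Theorem 4.1 also covers a smoothing parameter that varies from call to call. With $\kappa_j=1/\varepsilon_j$ and $20k\le m^{1-a}$, a guaranteed accuracy $\eta<\Delta_0/4$ requires a budget for $\sum_j\varepsilon_j^{-1/2}$ of at least $\frac18\sqrt{a\ln m/(g_*\eta)}$. Algorithm 3.2 spends a budget of this order for every fixed $\varepsilon$ for which the second term of (3.6) dominates. In this range, varying the parameter can save at most a constant factor.

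### 4.2 The Nonconvex Case

Let $\beta_m^*$ be the infimum of the numbers $\beta$ for which a $1$-admissible $\beta$-approximation on $\mathbb R^m$ exists. For a convex function, (2.2) is equivalent to the gradient being $\kappa$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Thus $\beta_m^*$ is the optimal error of an overestimating smoothing studied by Samakhoana and Grimmer [2025]. Their Theorems 1.1 and 1.2 and their inequality (2.6) give

$$0.8145\ln m-4\le\beta_m^*<\ln m .$$

**Theorem 4.2** *Let $0<b<\beta_m^*$ and $\varepsilon,\gamma>0$. For every smoothing method with $\kappa_j\le1/\varepsilon$ and any finite number of calls, there is an instance with a finite set $X$, linear $f_i$ and $g_i\equiv\gamma$ on which $p(\hat x)-\lambda^*=\varepsilon b/\gamma$.*

**Proof.** For $R>0$, let $v_i^R\in\mathbb R^m$ have the component $b$ in position $i$ and $-R$ elsewhere. We claim that for some $R$, every $1$-admissible $\Pi$ satisfies

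$$\min_i\Pi(v_i^R)\le\Pi(0).\tag{4.5}$$

Suppose not. Then for each positive integer $R$ there is a $1$-admissible $\Pi_R$ with $\Pi_R(0)=0$ and $\Pi_R(v_i^R)>0$ for all $i$. By monotonicity, $\Pi_R(v_i^{R'})>0$ for $R'\le R$. The gradients of these functions are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges to a $1$-admissible $\Pi$ with $\Pi(0)=0$ and $\Pi(v_i^{R'})\ge0$ for all $i$ and $R'$.

For any $v$ and $i$, we have $v\ge v_i^{R'}+(v_i-b)e$ when $R'$ is large. Hence $\Pi(v)\ge v_i-b$. Also $\Pi(v)\le\Pi(0)+\max_iv_i=\max_iv_i$. So $\Pi+b$ is a $1$-admissible $b$-approximation, contrary to $b<\beta_m^*$. This proves the claim.

Let $X$ consist of the unit vectors of $\mathbb R^{m+2}$. Let $x_0$ be the first of them, let $l_0:=0$, and assign $\varepsilon v_i^R$ to the $i$th unit vector for $i\le m$. Answer each call with the best of these $m$ points. When the method stops, assign $0$ to one of the last two unit vectors that differs from $\hat x$, and assign $\varepsilon v_1^R$ to the other.

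Applying (4.5) to $v\mapsto\Pi_j(\varepsilon v)/\varepsilon$ shows that every reply is optimal. On this instance $\lambda^*=0$ and $p(\hat x)=\varepsilon b/\gamma$. □

Conversely, Lemma 2.2 with a nearly optimal approximation and a small $\delta$ gives an error bound arbitrarily close to $\varepsilon\beta_m^*/g_*$. Without convexity, this is therefore exactly the infimum of the errors that smoothing methods can guarantee at curvature $1/\varepsilon$.

## 5 Conclusion

For convex GFP problems with a compact feasible region, the user can choose the smoothing parameter to suit the solver and choose the accuracy independently. The certified error after $k$ auxiliary problems is of order $\varepsilon\ln m/(g_*k^2)$, up to a geometrically decreasing term. Among deterministic smoothing methods this order is optimal when $k\le m^{1-a}/20$. For nonconvex problems the floor in the estimate of Birbil et al. cannot be removed.

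Several questions remain open. We have not determined the optimal error when $k$ is comparable to $m$ or larger, and our lower bounds do not cover randomized methods. We do not claim that the logarithmic term or the constants in (3.6) are optimal. The method has not been tested numerically.
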